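# Sharp limits for kernel density estimation with a finite-valued pilot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion density estimator of Botev, Grotowski and Kroese reduces bias by building a pilot estimate into its kernel. We determine how far this construction can be improved when the pilot takes at most $e^b$ values. The densities are bounded below and lie in a Sobolev ball of order $\beta>2+d/2$ on the $d$-dimensional torus. For sample size $N$, we let $b\to\infty$ with $b=o(N^{d/(2\beta+d)})$. We find the exact asymptotic minimax risk over all estimators in which the pilot selects a Markov kernel, with no assumption on the shape or regularity of the kernels. With a suitable pilot, the diffusion estimator misses the optimum by a factor that depends only on $d$. In dimension one, its maximal risk can be lowered by about 3.9% and no more. Nonlinear smoothers that do not expand total variation distance gain at most a constant factor.

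## 1. Introduction

An estimator that replaces each observation by a probability density is itself a density, and it is easy to sample from. For convolution kernels on the line, these advantages limit the mean integrated squared error (MISE) to the order $N^{-4/5}$, however smooth the target $f$ may be [18]. A common remedy is to let the kernel depend on a *pilot* estimate, through a variable bandwidth [1], a multiplicative correction [10] or a shift of the data [9].

Botev, Grotowski and Kroese [3] unified several such devices. Their kernel is the transition density of a diffusion whose stationary density is the pilot. Its optimal asymptotic MISE is proportional to $\|Lf\|^{2/5}N^{-4/5}$, where the diffusion operator $L$ annihilates the pilot.

This result leaves three questions open. First, it treats the pilot as given, so it does not say how much a pilot of limited complexity can achieve. Second, diffusion kernels form a small family. Other kernels, such as the Lévy kernels proposed at the end of [3], might do much better. Third, [3] proposes nonlinear diffusions as a way to adapt without a pilot, and linear theory does not apply to them.

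Classical optimality results do not settle these questions. The Epanechnikov kernel [8, 11] is optimal in a comparison of nonnegative convolution kernels at a fixed density. Pinsker's theorem [15] places no restriction on the estimator. The result closest in form to ours is that of Zhu and Lafferty [20], who found sharp constants in the white noise model when the *whole estimator* takes finitely many values. Here only the pilot is restricted, and the selected kernel is then applied to the full sample. Recent work on diffusion estimators [14] gives risk expansions for particular kernels. Minimax problems with bounded sensitivity to one observation are studied in [5], for means and regression functions.

Our main result answers the first two questions with a sharp constant. We consider Sobolev densities of order $\beta>2+d/2$ on the torus, bounded below, and pilots with at most $e^b$ values, where $1\ll b\ll N^{d/(2\beta+d)}$. The minimax MISE is then given by Epanechnikov's formula, with the curvature of $f$ replaced by a covering radius of the class. The lower bound allows jumps, drift, anisotropy and arbitrarily irregular dependence on location. It holds even if an oracle selects the kernel after seeing both $f$ and the sample.

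For the third question, we prove a lower bound of the same order for nonlinear smoothers that do not expand total variation distance. Both proofs bound the *volume* of the set of densities that a single smoother can estimate well.

Section 2 fixes the setting. Section 3 constructs the pilot and two estimators, and Section 4 states the sharp result. Section 5 treats nonlinear smoothers. The longer proofs are in the appendices.

## 2. Background

Let $X_1,\dots,X_N$ be independent with density $f$ on $\mathscr X=\mathbb R^d/\mathbb Z^d$, and let $\Delta$ be their empirical measure. We write $\|\cdot\|$ for the $L^2$ norm, $\nabla^2$ for the Laplacian, and $v_d$ for the volume of the unit ball of $\mathbb R^d$.

A *kernel* is a measurable function $K(x,y)\ge0$ with $\int K(x,y)\,dx=1$ for every $y$. It acts by $Kg(x)=\int K(x,y)g(y)\,dy$. It defines the estimator $K\Delta=N^{-1}\sum_iK(\cdot,X_i)$, for which

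$$
\operatorname{MISE}(K,f)=\|Kf-f\|^2+\frac1N\left(\iint K(x,y)^2f(y)\,dx\,dy-\|Kf\|^2\right).\tag{1}
$$

Put $[u]_r^2=\sum_{k\in\mathbb Z^d}|2\pi k|^{2r}|\hat u(k)|^2$ for $r>0$, so that $[u]_1=\|\nabla u\|$ and $[u]_2=\|\nabla^2u\|$. Throughout, we fix $\beta>2+d/2$ and $R>0$, write $s=\beta-2$, and consider the class

$$
\mathcal W=\Big\{f:\ f\ge\tfrac12,\ \int f=1,\ [f]_\beta\le R\Big\}.
$$

The condition on $\beta$ makes $\mathcal W$ bounded in $C^2$. The letters $c,C$ denote positive constants that do not depend on $N$, $b$ or the smoother.

The diffusion estimator of [3], with pilot $p$ and the choice $a=p$ used in the experiments of that paper, is $e^{tL}\Delta$, where

$$
Lg=\tfrac12\nabla\cdot\big(p\nabla(g/p)\big)=\tfrac12\nabla^2g-\nabla\cdot(\mu g),\qquad \mu=\frac{\nabla p}{2p}.\tag{2}
$$

Let $k_{\rm E}(z)\propto(d+4-|z|^2)_+$ be the Epanechnikov density on $\mathbb R^d$, which has identity covariance. The squared $L^2$ norms of $k_{\rm E}$ and of the standard Gaussian density are

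$$
c_{\rm E}=\frac{2(d+2)}{v_d(d+4)^{1+d/2}},\qquad c_{\rm G}=(4\pi)^{-d/2}.
$$

## 3. Estimators with a finite-valued pilot

A *kernel estimator with budget $b$* has the form $\widehat K\Delta$, where $\widehat K$ is selected, using the data, from a deterministic family of at most $e^b$ kernels. The family may depend on $N$, $\beta$ and $R$.

**Remark 1.** Some restriction on the pilot is necessary. The kernel $K(x,y)=p(x)$ simply returns $p$, so with an unrestricted pilot every density-valued estimator is a kernel estimator.

**Example 1.** Suppose that the pilot and the tuning parameters jointly range over at most $e^b$ values. Then the definition covers Abramson's estimator, data sharpening, and the diffusion estimator with any coefficients $a$ and $p$. It also covers kernels given by transition densities of jump processes.

In Sections 3 and 4 we assume that

$$
b=b_N\to\infty,\qquad b=o\big(N^{d/(2\beta+d)}\big).\tag{3}
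$$

Define a frequency $M$ and a radius $\varepsilon$ by

$$
M=\Big(\frac{db}{sv_d}\Big)^{1/d},\qquad \varepsilon=R(2\pi M)^{-s}.
$$

**Proposition 1.** *For large $N$ there is a set $\mathcal P$ of at most $e^b$ densities, all satisfying $p\ge1/4$ and $\|p\|_{C^2}\le C$, and a map $f\mapsto p_f$ from $\mathcal W$ to $\mathcal P$ such that, uniformly in $f$,*

$$
[f-p_f]_2\le(1+o(1))\varepsilon,\qquad [f-p_f]_1=o(\varepsilon).
$$

*Proof.* In the Hilbert norm $[\cdot]_2$, the set $\mathcal W-1$ lies in an ellipsoid whose $j$th semi-axis is asymptotic to $R(2\pi)^{-s}(j/v_d)^{-s/d}$. By fact (F1) of Appendix A, it is covered by $e^{b-\sqrt b}$ balls of radius $(1+o(1))\varepsilon$. Since $\mathcal W$ is closed and convex, we may project the centres onto it.

Let $k_0=\lceil\log b\rceil$. Among real trigonometric polynomials with frequencies $0<|k|\le k_0$, take an $(\varepsilon/k_0)$-net of the ball $\{[u]_2\le2\varepsilon\}$. It needs at most $(1+4k_0)^{(2k_0+1)^d}\le e^{\sqrt b}$ points, each of $C^2$ norm $O(k_0^{d/2}\varepsilon)=o(1)$. Let $\mathcal P$ consist of all sums of a centre and a net point.

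Given $f$, choose a nearest centre and correct its low frequencies by a net point. The remaining error has $[\cdot]_2$ norm at most $\varepsilon/k_0$ on the frequencies $|k|\le k_0$, and at most $(1+o(1))\varepsilon$ on the others. Both claims follow. ∎

We use two kernels for each pilot. The first is that of $e^{tL}$. The second is a multiplicative correction in the spirit of [10], completed so that it conserves mass. With $k_t(z)=t^{-d/2}k_{\rm E}(z/\sqrt t)$, it is

$$
K(x,y)=q(x)k_t(x-y)+p(x)\{1-(k_t*q)(y)\},\qquad q=\frac{p/(k_t*p)}{\max\,p/(k_t*p)}.\tag{4}
$$

Let $c_*$ stand for $c_{\rm G}$ in the first case and for $c_{\rm E}$ in the second.

**Proposition 2.** *Both kernels satisfy $Kp=p$. As $t\downarrow0$, uniformly in $p\in\mathcal P$ and $y$, we have $K1\le C$ and $\|K(\cdot,y)\|^2\sim c_*t^{-d/2}$. Moreover, for $u\in H^2$ with mean zero,*

$$
\|Ku-u\|\le(1+Ct)\tfrac t2[u]_2+Ct[u]_1.\tag{5}
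$$

*Proof.* In (2) we have $Lp=0$, and $\mu$ is bounded in $C^1$. Hence $\langle g,Lg\rangle\le C\|g\|^2$, so $e^{tL}$ has norm at most $e^{Ct}$ on $L^2$. Also $\|Lu-\frac12\nabla^2u\|\le C[u]_1$. Now (5) follows from $e^{tL}u-u=\int_0^te^{rL}Lu\,dr$.

Let $\phi_t$ be the periodic Gaussian kernel of variance $t$. Iterating Duhamel's formula, with the bound $|\nabla\phi_t|\le Ct^{-1/2}\phi_{2t}$, gives the usual parametrix estimate

$$
|K(x,y)-\phi_t(x-y)|\le C\sqrt t\,\phi_{2t}(x-y).
$$

This proves the remaining claims for the diffusion.

In (4) we have $1-Ct\le q\le1$, so $K$ is a kernel. The function $Kp$ is a multiple of $p$ with integral one, and hence equals $p$. Furthermore, $K(x,y)=(1+O(t))k_t(x-y)+O(t)$, which gives the bounds on $K1$ and $\|K(\cdot,y)\|$, as well as $\|Ku-k_t*u\|\le Ct\|u\|$. Finally, $1-\cos x\le x^2/2$ gives $\|k_t*u-u\|\le\frac t2[u]_2$. ∎

These bounds lead to the quantity

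$$
\mathcal R(c_*)=\min_{t>0}\left\{\frac{t^2\varepsilon^2}4+\frac{c_*}{Nt^{d/2}}\right\}
=\frac{d+4}{4d}\Big(\frac{dc_*}N\Big)^{4/(d+4)}\varepsilon^{2d/(d+4)}.\tag{6}
$$

**Algorithm 1.**

1. Truncate the Fourier series of $\Delta$ to $|k|\le N^{1/(2\beta+d)}$, and project it onto $\mathcal W$ in the norm $[\cdot]_2$. Call the result $\check f$.
2. Take the pilot $\hat p=p_{\check f}\in\mathcal P$.
3. Apply the diffusion kernel, or the kernel (4), to the whole sample, with pilot $\hat p$ and $t=(dc_*/(N\varepsilon^2))^{2/(d+4)}$.

The algorithm serves to show that the bounds below are attained. It uses $\beta$ and $R$, and we make no claim about its computational cost.

## 4. Minimax analysis

It is convenient to measure lengths and errors in the units

$$
h=\Big(\frac{dc_{\rm E}}{N\varepsilon^2}\Big)^{1/(d+4)},\qquad V=\frac{c_{\rm E}}{Nh^d}=\frac{h^4\varepsilon^2}d.
$$

Then $\mathcal R(c_{\rm E})=(1+d/4)V$. By (3), $(Mh)^{d+4}\asymp M^{2\beta+d}/N\to0$.

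Fix $\eta\in(0,1/2)$. Let $E$ be the space of real trigonometric polynomials with frequencies $\eta M<|k|\le M$, and let $D=\dim E$. Normalize volume on $E$ so that $\{[u]_2\le\varepsilon\}$ has volume one, and put

$$
\mathcal U=\{u\in E:[u]_\beta\le R\}.
$$

On $\mathcal U$ we have $[u]_2\le\eta^{-s}\varepsilon$ and $\|u\|_{C^2}=O(M^{d/2}\varepsilon)=o(1)$. In particular, $1+\mathcal U\subset\mathcal W$ for large $N$. The following lemma limits the share of these densities that any one kernel can serve.

**Lemma 1.** *Assume (3). For every $\rho>0$ and every sequence of kernels $K=K_N$,*

$$
\limsup_{N\to\infty}\ \operatorname{vol}\{u\in\mathcal U:\operatorname{MISE}(K,1+u)\le\rho V\}^{1/D}\le\Big(\frac\rho{1+d/4}\Big)^{(d+4)/(2d)}.
$$

Appendix B contains the proof. The lemma is the main step towards the following theorem, which is proved in Appendix C.

**Theorem 1.** *Let $\beta>2+d/2$, and assume (3).*

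1. *Let $\delta>0$, and let $\mathcal K_N$ be any family of at most $e^b$ kernels. There are $f_N\in\mathcal W$ such that*
$$
\mathbb P_{f_N}\Big(\min_{K\in\mathcal K_N}\|K\Delta-f_N\|^2\ge(1-\delta)\mathcal R(c_{\rm E})\Big)\to1.
$$

2. *Over all kernel estimators with budget $b$,*
$$
\inf_{\widehat K}\sup_{f\in\mathcal W}\mathbb E_f\|\widehat K\Delta-f\|^2\sim\mathcal R(c_{\rm E}).
$$
*Algorithm 1 with the kernel (4) attains this value.*

3. *The maximal MISE over $\mathcal W$ of Algorithm 1 with the diffusion kernel is asymptotic to $\mathcal R(c_{\rm G})$.*

Three consequences deserve mention. First, for $d=1$ the minimax risk is asymptotic to

$$
\frac54\Big(\frac3{5\sqrt5\,N}\Big)^{4/5}R^{2/5}\Big(\frac{\beta-2}{\pi b}\Big)^{2(\beta-2)/5}.
$$

Second, the ratio of the minimax risk to that of the diffusion estimator tends to $(c_{\rm E}/c_{\rm G})^{4/(d+4)}$, whatever $\beta$, $R$ and the budget in (3) may be:

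| $d$ | 1 | 2 | 3 |
|---|---|---|---|
| Limiting ratio | 0.961 | 0.924 | 0.893 |

Thus the freedom to use arbitrary kernels is worth exactly as much as the replacement of the Gaussian profile by a parabola.

Third, the upper limit in (3) is the natural one. At $b\asymp N^{d/(2\beta+d)}$, expression (6) reaches the unrestricted minimax order $N^{-2\beta/(2\beta+d)}$.

## 5. Nonlinear diffusions

Call a measurable map $T:\mathscr X^N\to L^1(\mathscr X)$ *contractive* if

$$
\|T(\mathbf x)-T(\mathbf x')\|_1\le2/N\quad\text{whenever $\mathbf x$ and $\mathbf x'$ differ in one observation.}\tag{7}
$$

We do not require $T$ to be linear, nonnegative or of unit mass. Every fixed kernel gives a contractive map.

**Example 2.** Evolve a Gaussian kernel estimate with a deterministic bandwidth, for a deterministic time, under $\partial_tg=\nabla^2\Phi(g)$. Here $\Phi$ is smooth on $(0,\infty)$ with $\Phi'>0$. This flow does not increase $L^1$ distances [19], so (7) holds. The two equations proposed in [3, Section 7] correspond to $\Phi(g)=-e^{-\alpha g}/\alpha$ and $\Phi(g)=\frac12\log g$. More generally, any evolution that preserves order and mass does not increase $L^1$ distances [6].

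**Theorem 2.** *There is $c_1=c_1(d,\beta,R)>0$ with the following property. If $1\le b\le c_1N^{d/(2\beta+d)}$ and $\mathcal T$ is a family of at most $e^b$ contractive maps, then some $f\in\mathcal W$ satisfies*

$$
\mathbb P_f\Big(\min_{T\in\mathcal T}\|T-f\|_1^2\ge c_1N^{-4/(d+4)}b^{-2(\beta-2)/(d+4)}\Big)\ge1-2e^{-3b}.
$$

Appendix D contains the proof. Since $\|\cdot\|_1\le\|\cdot\|$, the bound also applies to the integrated squared error, and it has the order of (6). Under (3), the linear diffusion estimator is therefore optimal up to a constant among all these nonlinear procedures.

**Remark 2.** Suppose that a flow as in Example 2 has a fixed number of tuning parameters, including its stopping time. If each is selected from a grid of polynomial size in $N$, then $b=O(\log N)$. Even oracle tuning can then improve the worst-case rate $N^{-4/(d+4)}$ over $\mathcal W$ only by a power of $\log N$.

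## 6. Conclusions and future research

For smooth periodic densities bounded below, and budgets satisfying (3), we have found exactly how much can be gained over the diffusion estimator by changing its kernel. Passing to contractive nonlinear smoothers does not change the order of the risk.

Several questions remain. We have not found the best constant in the nonlinear class, and we do not claim that it equals the linear one. At the critical budget $b\asymp N^{d/(2\beta+d)}$, the kernel and the pilot act on the same spatial scale, and our use of second moments no longer applies. Domains with boundaries and densities with vanishing tails also need separate arguments.

## Appendix A: Auxiliary results

We use the Chernoff, Efron–Stein and bounded differences inequalities in their standard forms [4], together with the following facts.

**(F1) Entropy of ellipsoids** ([7, 13]; see [2, Section 3.2]). If an ellipsoid in $\ell^2$ has semi-axes asymptotic to $Aj^{-\alpha}$, where $A,\alpha>0$, then the natural logarithm of its covering number at radius $x$ is asymptotic to $\alpha(A/x)^{1/\alpha}$ as $x\downarrow0$.

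**(F2) Epanechnikov's inequality** (see [8, 11] for $d=1$). If $k\ge0$ on $\mathbb R^d$ has mass $w>0$ and finite second moment matrix $S=\int zz^\top k(z)\,dz$, then

$$
\int k^2\ge c_{\rm E}\,w^{2+d/2}(\det S)^{-1/2}.
$$

Indeed, by scaling and a linear change of variables we may take $w=1$ and $S=I$. Write $k_{\rm E}=P_+$ with $P$ quadratic. Then $\int kk_{\rm E}\ge\int kP=\int k_{\rm E}P=c_{\rm E}$, and the Cauchy–Schwarz inequality finishes the proof.

**(F3) The Ostrowski–Taussky inequality** [12, Section 7.8]. If the symmetric part $S$ of a real matrix $A$ is positive definite, then $|\det A|\ge\det S$.

**(F4) Dominant diagonals.** Suppose that $A_{ii}=\lambda+\delta_i$ and $\sum_{j\ne i}|A_{ji}|\le\delta_i$ for all $i$, with $\lambda>0$. Then

$$
\det A\ge\prod_i\sqrt{\lambda(\lambda+\delta_i)}.
$$

Indeed, Price's inequality [16] for such matrices states that $\det A\ge\prod_i(A_{ii}-\sum_{j>i}|A_{ji}|)$. Apply it also with the indices reversed, multiply the two bounds, and use $(a-x)(a-y)\ge a(a-x-y)$ for $x,y\ge0$.

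**(F5) Talagrand's inequality** [17, Theorem 1.4]. Let $Y=\sup_g\sum_ig(X_i)$, where $g$ ranges over a countable class with $|g|\le U$. If $\mathbb E\sup_g\sum_ig(X_i)^2\le\Sigma$, then

$$
\mathbb P(|Y-\mathbb EY|\ge y)\le C\exp\{-c\min(y^2/\Sigma,\,y/U)\}.
$$

## Appendix B: Proof of Lemma 1

Let $G$ be the set in the lemma. By passing to subsequences, we may assume that $G$ is nonempty. Write $\iint K^2=\nu_Nc_{\rm E}h^{-d}$. The densities $f\in1+\mathcal U$ tend uniformly to $1$, and $1/N=o(V)$. Hence (1) gives $\nu_N\le\rho+o(1)$, and we may assume that $\nu_N\to\nu\in[0,\rho]$. Then (1) also gives

$$
\|Kf-f\|\le\Big(\sqrt{(\rho-\nu)/d}+o(1)\Big)h^2\varepsilon\qquad(f\in1+G).\tag{8}
$$

**Step 1: reduction to a determinant.** Choose $f_0\in1+G$ and fix $\gamma>0$. Let $\Pi$ be the orthogonal projection onto $E$, and define

$$
Au=h^{-2}\,\Pi\big[(u-Ku)/f_0\big]-\gamma\nabla^2u\qquad(u\in E).
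$$

Since $u-Ku=(f-Kf)-(1-K1)$ for $f=1+u$, inequality (8) places $A(G)$ in an $L^2$ ball of radius $(\sqrt{(\rho-\nu)/d}+\gamma\eta^{-s}+o(1))\varepsilon$.

Let $\mathsf A$ be the matrix $\langle u_i,Au_j\rangle$ in a basis of $E$ whose gradients are orthonormal. Then $\det\mathsf A=\det A/\det(-\nabla^2|_E)$. With our normalization of volume,

$$
\operatorname{vol}(G)^{1/D}\le\frac{\sqrt{(\rho-\nu)/d}+\gamma\eta^{-s}+o(1)}{|\det\mathsf A|^{1/D}}.\tag{9}
$$

We shall prove that, for every $\gamma>0$,

$$
\liminf|\det\mathsf A|^{1/D}\ge\tfrac12\nu^{-2/d},\tag{10}
$$

where the right side is infinite if $\nu=0$. Letting $\gamma\downarrow0$ in (9) then gives the bound $2\nu^{2/d}\sqrt{(\rho-\nu)/d}$. Its maximum is at $\nu=\rho/(1+d/4)$, and equals the bound in the lemma.

**Step 2: a Dirichlet form.** For $u\in E$, put $w=u/f_0$ and

$$
\mathcal E(u)=\frac12\iint K(x,y)f_0(y)\{w(x)-w(y)\}^2\,dx\,dy.
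$$

Expanding the square gives

$$
\int w\,(u-Ku)=\mathcal E(u)+\frac12\int w^2(f_0-Kf_0).
$$

By (8) and $\|u\|_\infty\le\sqrt D\|u\|$, the last integral is $O(h^2\varepsilon M^{d/2})\|u\|^2=o(h^2)\|u\|^2$. For large $N$ it follows that

$$
\langle u,Au\rangle\ge Q(u):=h^{-2}\mathcal E(u)+\tfrac\gamma2\|\nabla u\|^2,
$$

and also that

$$
\mathcal E(u)\le\int w^2(f_0+Kf_0)\le3\|u\|^2.\tag{11}
$$

By (F3), $|\det\mathsf A|\ge\det Q$. Here and below, the eigenvalues and determinant of $Q$ are taken relative to $\|\nabla u\|^2$.

Fix a large $\Lambda$, and then a small $\zeta\in(0,1)$, to be specified in Step 4. Using distance on the torus, let

$$
\vartheta(y)=\int_{|x-y|>\zeta/M}K(x,y)\,dx.
$$

It suffices to treat subsequences along which $\int\vartheta$ converges.

**Step 3: long jumps.** Suppose that the limit is positive. Let $\Phi(x)\in\mathbb R^D$ list the values of an $L^2$-orthonormal basis of $E$. Then $|\Phi(x)|^2=D$ and $\Phi(x)\cdot\Phi(y)=\sum_k\cos2\pi k\cdot z$, where $z=x-y$.

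The frequency set contains a lattice cube with $n\ge cM$ points per side. The exponential sum over this cube factorizes. If $|z|>\zeta/M$, one factor has modulus $|\sin(\pi nz_i)/\sin(\pi z_i)|\le(1-c_\zeta)n$, with $c_\zeta>0$. Consequently, $|\Phi(x)-\Phi(y)|^2\ge cD$ for such $z$.

Since $f_0\to1$ uniformly, the trace of $\mathcal E$ relative to $\|u\|^2$ satisfies

$$
\frac12\iint K(x,y)f_0(y)\left|\frac{\Phi(x)}{f_0(x)}-\frac{\Phi(y)}{f_0(y)}\right|^2dx\,dy\ge c'D
$$

for some $c'>0$. By (11), at least $c'D/6$ eigenvalues of $\mathcal E$ are at least $c'/2$. On the span of their eigenvectors, $Q(u)\ge c(Mh)^{-2}\|\nabla u\|^2$.

Thus a fixed fraction of the eigenvalues of $Q$ tend to infinity, while all are at least $\gamma/2$. Hence $(\det Q)^{1/D}\to\infty$.

**Step 4: short jumps.** Suppose now that $\int\vartheta\to0$. Define the matrix

$$
m(y)=h^{-2}\int_{|z|\le\zeta/M}zz^\top K(y+z,y)\,dz,
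$$

and let $\tilde m=\min(1,\Lambda/\operatorname{tr}m)\,m$.

For a trigonometric polynomial $q$ with frequencies $|k|\le M$, put $q^*(y)=\sup_{|z|\le1/M}|q(y+z)|$. Taylor's series gives $q^*\le\sum_\alpha M^{-|\alpha|}|\partial^\alpha q|/\alpha!$, so $\|q^*\|\le e^{2\pi d}\|q\|$. Apply this to $u$ and its first two derivatives, and recall that $f_0\to1$ in $C^1$. We find that

$$
r(y):=\sup_{|z|\le\zeta/M}|\nabla w(y+z)-\nabla u(y)|
\quad\text{satisfies}\quad
\|r\|\le(C_d\zeta+o(1))\|\nabla u\|.
$$

For $|z|\le\zeta/M$, the mean value theorem gives

$$
\{w(y+z)-w(y)\}^2\ge(z\cdot\nabla u(y))^2-2|z|^2|\nabla u(y)|\,r(y).
$$

In $\mathcal E$, discard the long jumps and multiply the remaining integrand by $\min(1,\Lambda/\operatorname{tr}m(y))$. Both operations decrease the form. Since $\operatorname{tr}\tilde m\le\Lambda$, we obtain

$$
h^{-2}\mathcal E(u)\ge\frac12\int\nabla u^\top\tilde m\,\nabla u-(C_d\zeta+o(1))\Lambda\|\nabla u\|^2.
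$$

Choose $\zeta$ so that $C_d\zeta\Lambda<\gamma/4$. For large $N$,

$$
Q(u)\ge\frac12\int\nabla u^\top g\,\nabla u,\qquad g=\tilde m+\tfrac\gamma2I.
$$

**Step 5: comparison with the variance.** We use the Jensen argument familiar from Szegő's theory of Toeplitz determinants. Choose a basis $u_j$ with orthonormal gradients that diagonalizes the last form. The sum $\sum_j\nabla u_j\nabla u_j^\top$ is the same for every basis with orthonormal gradients. In the Fourier basis it equals $\sum_kkk^\top/|k|^2$, which is $(D/d)I$ by the symmetry of the frequency set. Jensen's inequality therefore gives

$$
\sum_j\log\int\nabla u_j^\top g\,\nabla u_j\ge\sum_j\int\nabla u_j^\top(\log g)\nabla u_j=\frac Dd\int\log\det g.
$$

A second application yields

$$
(\det Q)^{1/D}\ge\frac12\Big(\int(\det g)^{-1/2}\Big)^{-2/d}.\tag{12}
$$

Always $(\det g)^{-1/2}\le(2/\gamma)^{d/2}$. Where $\operatorname{tr}m>\Lambda$, the matrix $g$ has an eigenvalue of at least $\Lambda/d$. Elsewhere $g\ge m$, and (F2) applies to the short-jump part of $K(\cdot,y)$, which has mass $1-\vartheta(y)$. These observations give

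$$
(\det g(y))^{-1/2}\le\frac{h^d}{c_{\rm E}}\|K(\cdot,y)\|^2+C_\gamma\big(\vartheta(y)+\Lambda^{-1/2}\big),
$$

where $C_\gamma$ depends only on $\gamma$ and $d$. The integral in (12) is thus at most $\nu+C_\gamma\Lambda^{-1/2}+o(1)$.

Together with Step 3, this shows that $\liminf|\det\mathsf A|^{1/D}\ge\frac12(\nu+C_\gamma\Lambda^{-1/2})^{-2/d}$. Letting $\Lambda\to\infty$ proves (10). ∎

## Appendix C: Proof of Theorem 1

Put $\Gamma=\min(h^{-d},\sqrt N)$ and $\ell=(\Gamma/b)^{1/2}$. Since $Mh\to0$ and $b=o(\sqrt N)$, we have $\ell\to\infty$. Call a kernel *regular* if $K1\le2\ell$ and $\sup_y\|K(\cdot,y)\|^2\le2\ell h^{-d}$. The kernels of Algorithm 1 are regular for large $N$, by Proposition 2.

**Lemma 2.** *For a regular kernel and $f\in\mathcal W$, the loss $Z=\|K\Delta-f\|$ satisfies*

$$
\mathbb P_f\big(|Z-\mathbb E_fZ|\ge x\sqrt V\big)\le C\exp\{-c\,\ell b\min(x,x^2)\}\qquad(x>0).
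$$

*In particular, $(\mathbb E_fZ)^2=\operatorname{MISE}(K,f)-o(V)$, uniformly in $K$ and $f$.*

*Proof.* Let $Y_i=K(\cdot,X_i)-f$, so that $NZ=\sup_{\|\psi\|\le1}\sum_i\langle\psi,Y_i\rangle$. We have $\|Y_i\|^2\le U^2:=C\ell h^{-d}$. By Jensen's inequality,

$$
\mathbb E\langle\psi,Y_i\rangle^2\le2\int\psi^2Kf+2\|f\|^2\le C\ell.
$$

The operator $\sum_iY_i\otimes Y_i$ differs from its mean by at most $\sqrt NU^2$ in expected Hilbert–Schmidt norm. Hence

$$
\mathbb E\sup_{\|\psi\|\le1}\sum_i\langle\psi,Y_i\rangle^2\le C\ell N+\sqrt NU^2\le C\ell Nh^{-d}/\Gamma.
$$

Apply (F5) with $y=Nx\sqrt V$, and note that $\Gamma/\ell=\ell b$. Integrating the tail gives $\operatorname{Var}Z=o(V)$. ∎

**Proof of part 1.** Fix $0<\rho<\rho'<1+d/4$. Draw $u$ uniformly from $\mathcal U$, and then sample from $f=1+u$. We show that, for a suitable $\eta$ and uniformly over kernels $K$,

$$
\mathbb P\big(\|K\Delta-f\|^2\le\rho V\big)=o(e^{-b}).\tag{13}
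$$

A union bound and averaging over $u$ then give part 1.

We first reduce to regular kernels. Convolve $K$ in $x$ with the uniform density on a centred cube of side $h\ell^{-1/d}$. The resulting kernel satisfies $K'\le\ell h^{-d}$ and

$$
\|K'\Delta-f\|\le\|K\Delta-f\|+Ch^2\ell^{-2/d}[u]_2=\|K\Delta-f\|+o(\sqrt V).
$$

Let $S=\{K'1>\ell\}$ and $\sigma=\int_SK'1$, so that $|S|\le\sigma/\ell$. On the event in (13),

$$
\int_SK'\Delta\le2|S|+C\sqrt{V|S|}=o(\max(\sigma,V)).\tag{14}
$$

If $\sigma\ge V$, the left side is an average of $N$ independent $[0,1]$-valued variables with mean at least $\sigma/2$, given $f$. By Chernoff's inequality, the event has probability at most $e^{-NV/16}=o(e^{-b})$.

If $\sigma<V$, define the regular kernel

$$
K''(x,y)=1_{S^c}(x)K'(x,y)+\int_SK'(z,y)\,dz.
$$

By (14) and $|S|=o(V)$, the event in (13) implies $\|K''\Delta-f\|^2\le(\rho+o(1))V$. Lemma 2 bounds its probability by $Ce^{-c\ell b}$ whenever $\operatorname{MISE}(K'',f)>\rho'V$.

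By Lemma 1, the remaining $u$ have volume at most $e^{-c_2D}$ for large $N$, where $c_2>0$ depends only on $\rho'$ and $d$. Also $D\sim(1-\eta^d)db/s$. Finally, a Riemann sum gives

$$
\log\operatorname{vol}(\mathcal U)=s\sum_{\eta M<|k|\le M}\log\frac M{|k|}
=b\big\{1-\eta^d-d\eta^d\log(1/\eta)+o(1)\big\}.
$$

For sufficiently small fixed $\eta$, we get $e^{-c_2D}/\operatorname{vol}(\mathcal U)=o(e^{-b})$. This proves (13).

**Upper bounds in parts 2 and 3.** The truncated Fourier series in Algorithm 1 has squared bias and variance $O(N^{-2s/(2\beta+d)})$ in the norm $[\cdot]_2$. Projection does not increase the error. Thus $\mathbb E_f[\check f-f]_2^2=o(\varepsilon^2)$ by (3), and Proposition 1 gives

$$
\mathbb E_f[f-\hat p]_2^2\le(1+o(1))\varepsilon^2,\qquad \mathbb E_f[f-\hat p]_1^2=o(\varepsilon^2),
$$

uniformly on $\mathcal W$.

Write $K_p$ for the kernel with pilot $p$, $Z_p$ for its loss, and $m_f(p)=\operatorname{MISE}(K_p,f)$. Since $K_pf-f=(K_p-I)(f-p)$, equation (1) and Proposition 2 give $\mathbb E_f\,m_f(\hat p)\le(1+o(1))\mathcal R(c_*)$. Moreover,

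$$
Z_{\hat p}\le m_f(\hat p)^{1/2}+\max_{p\in\mathcal P}|Z_p-\mathbb E_fZ_p|.
$$

By Lemma 2 and a union bound, the maximum has mean square $o(V)$. This proves both upper bounds. Together with part 1, it proves part 2.

**Lower bound in part 3.** Let $K=e^{tL}$ be one of the kernels of Algorithm 1, and let $u\in E$. We have $[u]_1=o([u]_2)$ uniformly on $E$. Applying (5) to $\nabla^2u$ gives $\|(e^{rL}-I)\nabla^2u\|\le CtM^2[u]_2$ for $r\le t$. Since $tM^2\to0$,

$$
Ku-u=\int_0^te^{rL}Lu\,dr=\tfrac t2\nabla^2u+o(t[u]_2)\quad\text{in }L^2.
$$

So all singular values of $K-I:(E,[\cdot]_2)\to L^2$ are at least $(1-o(1))t/2$.

Fix $\rho\in(0,1)$. The integrated variance of $K\Delta$ is asymptotic to $c_{\rm G}/(Nt^{d/2})$. Therefore, for large $N$, $\operatorname{MISE}(K,1+u)\le\rho\,\mathcal R(c_{\rm G})$ forces the bias to have norm at most $\sqrt\rho\,t\varepsilon/2$. Such $u\in\mathcal U$ have volume at most $(\sqrt\rho+o(1))^D$. Use this in place of Lemma 1 in the proof of part 1, where no regularization is now needed, and let $\rho\uparrow1$. ∎

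## Appendix D: Proof of Theorem 2

For a nonlinear smoother, a bound on the Jacobian of the bias controls volume only if we also have injectivity. We obtain both by using perturbations with disjoint supports, for which (7) makes the Jacobian diagonally dominant. The notation in this appendix is local to it.

**The family of densities.** Let $M$ be the least even integer with $M^d\ge2b$, and put

$$
J=\frac{M^d}2,\qquad n=\big\lceil(NM^{-2\beta-d})^{1/(d+4)}\big\rceil,\qquad A=a_0M^{-\beta},\qquad r=\frac A{e^{16}C_0n^2},\qquad w=\frac1{3Mn}.
$$

The constant $C_0=C_0(d)$ appears in Step 3. We choose $a_0$ small, and then $c_1$ small, which makes $n$ as large as we wish. Direct substitution gives

$$
Nr^2\asymp a_0^2(Mn)^d,\qquad Nw^d\ge6^{-d},\qquad r^2\asymp a_0^2N^{-4/(d+4)}b^{-2s/(d+4)},\tag{15}
$$

with implied constants independent of $a_0$.

Let $H=[0,\frac12)\times[0,1)^{d-1}$ and $\tau=(\frac12,0,\dots,0)$. Extend a function $u$ on $H$ to the torus by $\bar u(x)=u(x)$ and $\bar u(x+\tau)=-u(x)$. For a function $g$ on the torus, put $\tilde g(x)=g(x)-g(x+\tau)$ on $H$.

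Divide $H$ into cubes $Q_1,\dots,Q_J$ of side $1/M$. On each, use rescaled coordinates $\xi\in[-1,2)^d$. Fix $\chi\in C_c^\infty((-1,2)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]^d$. For $\theta\in\Theta=[0,1]^{(d+1)J}$, set

$$
u_\theta=A\chi(\xi)\Big(\theta_{i0}+\sum_{l=1}^d\theta_{il}\xi_l\Big)\ \text{ on }Q_i,\qquad f_\theta=1+\bar u_\theta.
$$

Derivatives of $u_\theta$ of order $j$ are $O(AM^j)$, so interpolation gives $[f_\theta]_\beta\le Ca_0$. For small $a_0$, we have $f_\theta\in\mathcal W$ and $f_\theta\le3/2$.

Fix a contractive $T$, and let $G=\{\theta:\mathbb E_\theta\|T-f_\theta\|_1\le r\}$. We shall show that $G$ has Lebesgue measure $|G|\le e^{-4b}$.

Put $B_\theta=\frac12(\tilde f_\theta-\mathbb E_\theta\tilde T)$, which is a polynomial in $\theta$ with values in $L^1(H)$. Its derivative when $f_\theta$ moves in the direction $\bar u$ is $u-K_\theta u$, where

$$
K_\theta(\cdot,y)=\frac12\sum_{j=1}^N\Big(\mathbb E_\theta[\tilde T\mid X_j=y]-\mathbb E_\theta[\tilde T\mid X_j=y+\tau]\Big).
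$$

This function on $H\times H$ may change sign, but (7) gives

$$
\|K_\theta(\cdot,y)\|_1\le1.\tag{16}
$$

**Step 1: an accurate smoother moves mass out of small bins.** Let $\theta\in G$. Divide the inner cube $\{\xi\in[0,1]^d\}$ of each $Q_i$ into $n^d$ bins of side $w$. For a bin $I$, let $I^\circ$ be the concentric cube of half the side, and put

$$
\rho_I=\frac1{|I^\circ|}\int_{I^\circ}\int_IK_\theta(x,y)\,dx\,dy,\qquad
W_I=\int_I(\tilde T-\tilde f_\theta),\qquad
S_I=\sum_j\frac{\overline{1_{I^\circ}}(X_j)}{f_\theta(X_j)}.
$$

Then $2|I^\circ|\rho_I=\mathbb E_\theta[W_IS_I]$. The summands of $S_I$ are centred and bounded by $2$, with variance $O(w^d)$. By (15), $\mathbb ES_I^4\le C(Nw^d)^2$.

Replace each observation outside $I^\circ\cup(I^\circ+\tau)$ by a common symbol. Let $Y$ be the conditional expectation of $W_I$ given these censored observations. Resampling one of them changes $Y$ with probability $O(w^d)$, and by at most $2/N$. The Efron–Stein inequality gives $\operatorname{Var}Y\le Cw^d/N$.

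Since $S_I$ is a function of the censored observations, Hölder's inequality gives

$$
|\mathbb E[W_IS_I]|=|\mathbb E[(Y-\mathbb EY)S_I]|\le(2\mathbb E|W_I|)^{1/2}(\operatorname{Var}Y)^{1/4}(\mathbb ES_I^4)^{1/4}.
$$

Hence $|\rho_I|\le C(\mathbb E|W_I|)^{1/2}(N/w^d)^{1/4}$. There are $(3w)^{-d}/2$ bins, and $\sum_I\mathbb E|W_I|\le r$. So the average of $|\rho_I|$ is at most $C(Nr^2w^d)^{1/4}$, which is below $1/16$ for small $a_0$.

By Markov's inequality, at least half of the cubes $Q_i$ have $\rho_I\le1/2$ for at least three quarters of their bins. Call these cubes *active*.

**Step 2: mass crosses many hyperplanes.** A *cut* is a pair $\omega=(l,z)$ with $1\le l\le d$ and $z\in\{0,1/n,\dots,1\}$. Define functions supported on $Q_i$ by

$$
\phi_{i\omega}=\chi(\xi)(\xi_l-z),\qquad \psi_{i\omega}=\operatorname{sign}(\xi_l-z).
$$

For every $\theta\in\Theta$, put

$$
e_{i\omega}(y)=1-\psi_{i\omega}(y)\int\psi_{i\omega}(x)K_\theta(x,y)\,dx,\qquad
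\delta_i(\theta,\omega)=(3M)^d\int|\phi_{i\omega}|\,e_{i\omega}.
$$

Both are nonnegative by (16).

Take $y$ in the interior of a bin $I\subset Q_i$, and sum $\psi_{i\omega}(y)\psi_{i\omega}(x)$ over the $2d$ cuts bounding $I$. The sum is $2d$ for $x\in I$. For almost every other $x$, its modulus is at most $2d-2$. Thus (16) gives

$$
\sum_{\omega\text{ bounding }I}e_{i\omega}(y)\ge2\Big(1-\int_IK_\theta(x,y)\,dx\Big).
$$

For these cuts, $|\phi_{i\omega}|\ge1/(4n)$ on $I^\circ$. So a bin with $\rho_I\le1/2$ contributes at least $(2n)^{-d}/(4n)$ to the sum of $\delta_i$ over its bounding cuts.

Let $\gamma=2^{-d-5}/d$. We claim that an active cube has at least $n/8$ cuts with $\delta_i>\gamma/n^2$. Otherwise, these cuts bound fewer than $n^d/4$ bins. At least $n^d/2$ bins with $\rho_I\le1/2$ are then bounded only by the other cuts, and they contribute at least $2^{-d-3}/n$ in total. But the sum of $\delta_i$ over the other cuts is at most $2dn\gamma/n^2=2^{-d-4}/n$, a contradiction.

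Consequently, for every $\lambda>0$, every $\theta\in G$ and every active cube,

$$
\operatorname{ave}_\omega\sqrt{1+\delta_i(\theta,\omega)/\lambda}\ge\frac1{16d}\sqrt{\frac\gamma{\lambda n^2}}.\tag{17}
$$

For the other cubes the average is at least one.

**Step 3: change of variables.** Take $\lambda=3^dr/A$, and fix a cut $\omega_i=(l_i,z_i)$ for each cube. Write $\phi_i,\psi_i,\delta_i$ for the corresponding quantities.

Use the coordinates $x_i=\theta_{il_i}$ and $\theta_{i0}+z_ix_i$, together with the remaining entries of $\theta$. This change has Jacobian one. Freeze all coordinates except $x=(x_1,\dots,x_J)$. The frozen coordinates range over a set of measure at most $2^J$. Each resulting slice of $\Theta$ is a box in $[0,1]^J$, on which $\partial u_\theta/\partial x_i=A\phi_i$.

On a slice, define a map $F$ into $\mathbb R^J$ by

$$
F_j(x)=\lambda x_j+\frac{(3M)^d}A\int\psi_jB_\theta.
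$$

Then $\partial F_i/\partial x_i=\lambda+\delta_i$. The $\psi_j$ have disjoint supports, so (16) gives

$$
\sum_{j\ne i}\Big|\frac{\partial F_j}{\partial x_i}\Big|\le(3M)^d\Big(\|\phi_i\|_1-\Big|\int\psi_iK_\theta\phi_i\Big|\Big)\le\delta_i.
$$

This holds throughout the slice. The average of the Jacobian along any segment is therefore strictly diagonally dominant, and hence nonsingular. It follows that $F$ is injective. By (F4),

$$
\det F'\ge\lambda^J\prod_i\sqrt{1+\delta_i/\lambda}.
$$

On $G$ we have $\|B_\theta\|_1\le r/2$, and so $\sum_j|F_j|\le2\lambda J$. This $\ell^1$ ball has volume $(4\lambda J)^J/J!\le(4e\lambda)^J$. Change variables on each slice and integrate over the frozen coordinates to get

$$
\int_G\prod_i\sqrt{1+\delta_i(\theta,\omega_i)/\lambda}\;d\theta\le(8e)^J.
$$

Now average over independent uniform cuts $\omega_1,\dots,\omega_J$. Set $C_0=(8e)^4(16d)^23^d/\gamma$. With our choice of $r$, the right side of (17) exceeds one. At least $J/2$ cubes are active, so

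$$
|G|\le(C_0n^2r/A)^{J/4}=e^{-4J}\le e^{-4b}.
$$

**Step 4: selection.** For $\theta\notin G$, condition (7) and the bounded differences inequality give

$$
\mathbb P_\theta(\|T-f_\theta\|_1\le r/2)\le e^{-Nr^2/8}\le e^{-4b}.
$$

The last inequality follows from (15) once $n$ is large enough. Draw $\theta$ uniformly from $\Theta$. The probability that some $T\in\mathcal T$ has loss at most $r/2$ is then at most $2e^{-3b}$. The same bound must hold for some fixed $\theta$, and (15) completes the proof. ∎

## References

1. Abramson, I. S. (1982). On bandwidth variation in kernel estimates—a square root law. *Ann. Statist.* **10**.
2. Allard, T. and Bölcskei, H. (2025). Metric entropy of ellipsoids in Banach spaces: techniques and precise asymptotics. arXiv:2504.18321.
3. Botev, Z. I., Grotowski, J. F. and Kroese, D. P. (2010). Kernel density estimation via diffusion. *Ann. Statist.* **38**, 2916–2957.
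4. Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.
5. Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
6. Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* **78**.
7. Donoho, D. L. (2000). Counting bits with Kolmogorov and Shannon. Technical report, Stanford Univ.
8. Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory Probab. Appl.* **14**.
9. Epstein, E. L., Dwaraknath, R., Sornwanee, T., Winnicki, J. and Liu, J. W. (2025). SD-KDE: score-debiased kernel density estimation. arXiv:2504.19084.
10. Hjort, N. L. and Glad, I. K. (1995). Nonparametric density estimation with a parametric start. *Ann. Statist.* **23**.
11. Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27**.
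12. Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge Univ. Press.
13. Luschgy, H. and Pagès, G. (2004). Sharp asymptotics of the Kolmogorov entropy for Gaussian measures. *J. Funct. Anal.* **212**.
14. Nakagawa, T., Takanashi, K., McAlinn, K. and Kanamori, T. (2026). Fast boundary-aware spatial intensity estimation on complex domains. arXiv:2607.22366.
15. Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16**.
16. Price, G. B. (1951). Bounds for determinants with dominant principal diagonal. *Proc. Amer. Math. Soc.* **2**.
17. Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126**.
18. Terrell, G. R. and Scott, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Ann. Statist.* **8**, 1160–1163.
19. Vázquez, J. L. (2007). *The Porous Medium Equation*. Oxford Univ. Press.
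20. Zhu, Y. and Lafferty, J. (2017). Quantized minimax estimation over Sobolev ellipsoids. arXiv:1503.07368.
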